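\documentclass{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{algorithm, algorithmicx, algpseudocode}
\usepackage{amsmath, amsfonts, amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{coro}{Corollary}
\newtheorem{example}{Example}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dvd}{div}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Exactly Reformulate Polynomial-Time Solvable Rational Multiparametric Quadratic Programs with Polynomially Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constraint removal makes one instance of a multiparametric quadratic program (mp-QP) slim, but it must be repeated whenever the parameter changes. This work asks how slim an mp-QP can be made once and for all, if auxiliary variables and a new cost are allowed and only the optimal solution has to be preserved. We consider families of strictly convex mp-QPs that are feasible at the origin and have rational data of polynomial length per constraint. The number of constraints may be exponential. We prove that a polynomial-size mp-QP reproducing the optimal solution at every feasible real parameter can be constructed in polynomial time if and only if the rational instances can be solved in polynomial time. This holds even when the feasible set has no small extended formulation, and it needs no constraint qualification. We then determine, up to a polynomial factor, the number of bits in the smallest rational ReLU network that exactly represents a listed mp-QP with a full-dimensional parameter set, and show that it can be exponential. Finally, we obtain exact ReLU networks and virtual extended formulations of polynomial size for maximum-weight matching. The results concern the size of representations and do not give a faster solver.
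\end{abstract}

\section{Introduction}

This work studies the number of linear inequalities needed in a multiparametric quadratic program (mp-QP). Such programs define the control law of linear model predictive control (MPC) \cite{bemporad}, and their inequalities are often far more numerous than their variables.

Only a few inequalities matter at any one parameter vector. Constraint removal methods exploit this fact through a Lyapunov function \cite{jost} or through reachability \cite{nouwens}. Hou and You \cite{hou} instead learn from solved instances. They enclose the new minimizer in a ball around a known one and drop the constraints that hold throughout the ball. The radius involves a Lipschitz constant, and computing the Lipschitz constant of an mp-QP has since been shown to be APX-hard \cite{li}. All these methods work online, one instance at a time. As observed in \cite{hou}, offline removal is much weaker, because a constraint has to be kept if a single parameter vector needs it.

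This raises the question of how slim an mp-QP can be made {\em offline, for all parameter vectors at once}, when it may be rewritten. The usual tool is an extended formulation, which describes the feasible set as the projection of a polyhedron with fewer facets. This tool has a known limit. The matching polytope needs exponentially many inequalities in every extended formulation \cite{rothvoss}, although each instance of a QP over it can be solved in polynomial time.

We show that this limit disappears if only the {\em optimal solution} has to be preserved. Consider a family of strictly convex mp-QPs that are feasible at the origin and have rational data of polynomial length per constraint. If its rational instances can be solved in polynomial time, then each member can be rewritten as a single mp-QP of polynomial size. The new program has the same parameter vector, which still enters linearly, and its minimizer contains the original one at every feasible {\em real} parameter. It is constructed in polynomial time, and the converse also holds (Theorem~\ref{thm:main}). In particular, every polynomial-time online trimming rule can be replaced by one offline reformulation.

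The construction builds a learning procedure into the constraints. Given a parameter vector of dimension $n_x$, the procedure selects at most $n_x+1$ instances with short integer parameters, solves them, and combines the results linearly. The difficulty is exactness. A real parameter can be arbitrarily close to the boundary of a critical region, so no fixed number of its digits determines the affine law. Moreover, the minimizer of an mp-QP is continuous in the parameter, whereas digits are not.

We then give three applications.
\begin{enumerate}[(a)]
\item Fix the total number $n_v$ of parameters and variables. Every mp-QP as above, with $n_c$ listed constraints and $L$-bit integer data, can be rewritten with $n_c^{1-1/(n_v+3)}\poly(L)$ constraints, even if none can be removed (Theorem~\ref{thm:sub}).
\item For a listed mp-QP with a full-dimensional parameter set, let $\Delta$ be the least common denominator of its affine laws. Up to a polynomial factor, the smallest exact ReLU network with rational weights has $1+\log_2\Delta$ bits. With $\nu$ variables and $\nu$ sign constraints, this number can exceed $2^\nu$ (Theorem~\ref{thm:memory}).
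\item Polynomial-time linear optimization over a polytope with short rational vertices is a difference of two linear programs of polynomial size. If the vertices are integral, it is also computed exactly by a ReLU network of polynomial size (Theorem~\ref{thm:polytope}).
\end{enumerate}

Several earlier representation results are close to ours. Every continuous piecewise affine law can be recovered from a parametric program \cite{hempel}, and every linear MPC law is a ReLU network \cite{karg}, but the size bounds grow with the number of affine pieces. Polynomial-time algorithms can be written as small linear programs \cite{avis} when the input is supplied as a string of bits. ReLU networks can be embedded in mp-QPs on bounded parameter sets \cite[Lemma 3]{li}. Exact ReLU networks of polynomial size have been found for individual problems, such as minimum spanning trees and maximum flows \cite{sering} and regular matroids \cite{kober}. Hertrich and Sering \cite{sering} asked whether they exist for assignment and weighted matching. Hertrich and Loho \cite{loho} proved an exponential lower bound for matching with monotone networks, and introduced virtual extended formulations as a route to lower bounds for general ones. Result (c) answers the first question and shows that virtual formulations can be exponentially smaller than ordinary ones. To our knowledge, neither fact was known.

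Our proof uses known ideas. The short instances come from the decomposition of Frank and Tardos \cite{frank}. Running several inexact digit extractors in parallel is common in approximation results \cite{lu, fearnley}. Lemma~\ref{lem:scales} is a version of Goemans' lemma \cite{radzik}, and Lemma~\ref{lem:patch} is an error bound in the manner of Hoffman \cite{hoffman}. The new step is to carry out the whole decomposition by continuous operations with no error. To this end, we use integer projections and store each bit as a signal whose amplitude is the size of the current residual.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:learn} recovers a real instance from short solved instances, and Section~\ref{sec:build} builds this procedure into an mp-QP. Section~\ref{sec:mpc} treats MPC, Section~\ref{sec:polytope} treats linear optimization, and Section~\ref{sec:conclusion} concludes.

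\textbf{Notation.} We write $u_+=\max\{u,0\}$ and use $\poly(\cdot)$ for a quantity bounded by a fixed polynomial. For a matrix, $\Vert\cdot\Vert_\infty$ is the largest absolute row sum. Vector inequalities hold entrywise. The length of a rational number is the number of binary digits in its numerator and denominator. A threshold circuit is a Boolean circuit whose gates test inequalities $\sum_i\omega_ic_i\ge\omega_0$ on bits $c_i$, with integer weights. These gates include AND, OR and NOT. We use the standard fact that a polynomial-time algorithm, on inputs of a given length, can be converted into a circuit in polynomial time.

\section{Problem formulation and objective}\label{sec:problem}

Consider the mp-QP
\begin{equation}\label{eq:qp}
\begin{aligned}
\text{QP}(x):\ \min_{z\in\R^{n_z}}\ &\tfrac12z^THz+x^TFz\\
\text{s.t.}\ &Gz\le Sx+w,
\end{aligned}
\end{equation}
with parameter $x\in\R^{n_x}$ and $n_c$ constraints. Let $\mathcal X$ be the set of real parameters for which it is feasible, and let $z^*(x)$ be its minimizer.

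\begin{assumption}\label{ass:data}
The matrix $H$ is symmetric positive definite and $0\in\mathcal X$. The entries of $H,F,G,S,w$ are integers of absolute value at most $2^L$, where $L\ge1$.
\end{assumption}

Rational data take this form after scaling the cost and each constraint. The set $\mathcal X$ may be unbounded, and the active constraints may be linearly dependent.

\begin{definition}[Exact reformulation]\label{def:reform}
An exact reformulation of \eqref{eq:qp} is an mp-QP of the same form, with rational data, a positive definite Hessian, the same parameter $x$ and a decision vector $(z,y)$. For every $x\in\mathcal X$, it must be feasible and the $z$-part of its minimizer must equal $z^*(x)$.
\end{definition}

To cover exponentially many constraints, we work with {\em succinct families}. Each member satisfies Assumption~\ref{ass:data} and is specified by a description of length $\ell\ge n_x+n_z+L$. The description lists $n_x,n_z,L,H$ and $F$, but need not list the constraints. We consider three properties of such a family. In each of them, the algorithm also receives the description and runs in polynomial time.
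\begin{enumerate}[(P1)]
\item {\em Solvability.} An algorithm computes $z^*(x)$ exactly for each rational $x\in\mathcal X$.
\item {\em Online trimming.} For each rational $x\in\mathcal X$, an algorithm lists a subset of the constraints that gives the same minimizer.
\item {\em Separation.} For each rational $(x,z)$, an algorithm returns a violated constraint or reports that there is none.
\end{enumerate}

\begin{lemma}\label{lem:solve}
Each of (P2) and (P3) implies (P1). Under (P3), the solver accesses the constraints only through separation. Its number of steps and separation calls is polynomial in $n_x,n_z,L$ and the length of $x$.
\end{lemma}
\begin{pf}
This is a standard consequence of \cite{kozlov, gls}. The details are in Appendix~\ref{app:solve}.
\end{pf}

Our objective is to construct an exact reformulation of size $\poly(\ell)$ from (P1) alone.

\section{Exactly learn a real instance from short solved instances}\label{sec:learn}

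In this section, we isolate the property of $z^*$ that we need. We then recover its value at a real parameter from a few integer instances.

\subsection{The homogeneous mp-QP}

Fix integers $B\ge n\ge1$ and let $\mathcal A=\{a\in\Z^n\mid\Vert a\Vert_1\le B\}$. The {\em cell} of $\xi\in\R^n$ is the closed cone
\[
\mathcal C(\xi)=\{p\mid a^Tp\ge0\text{ for all }a\in\mathcal A\text{ with }a^T\xi\ge0\}.
\]
It contains $\xi$ and lies in a single orthant.

\begin{definition}[Tame function]\label{def:tame}
Let $\mathcal D\subseteq\R^n$. A function $f:\mathcal D\to\R^m$ is $B$-tame if, for every $\xi\in\mathcal D$, we have $\mathcal C(\xi)\subseteq\mathcal D$ and $f(p)=Kp$ on $\mathcal C(\xi)$. Here the matrix $K$ may depend on $\xi$, and for some integer $1\le q\le B$ the entries of $qK$ are integers of absolute value at most $B$.
\end{definition}

For the mp-QP, let $n=n_x+1$ and $\xi=(x,t)$, and replace $w$ in \eqref{eq:qp} by $tw$. Let $\mathcal D$ be the polyhedral cone of feasible pairs with $t\ge0$, and let $f(\xi)$ be the minimizer. We call $f$ the homogeneous solution map. It satisfies $f(x,1)=z^*(x)$.

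\begin{lemma}\label{lem:tame}
Under Assumption~\ref{ass:data}, the homogeneous solution map is $B$-tame for
\[
B=n\big((2n_z+1)2^L\big)^{2n_z+1},
\]
whatever the value of $n_c$. For an integer point $(x,t)\in\mathcal D$,
\begin{equation}\label{eq:homog}
f(x,t)=\begin{cases}t\,z^*(x/t),&t>0,\\ z^*((B+2)x)-z^*((B+1)x),&t=0.\end{cases}
\end{equation}
\end{lemma}
\begin{pf}
At $\xi\in\mathcal D$, choose a KKT multiplier supported on a set $\mathbb I$ of linearly independent rows of $G$. The KKT matrix for $\mathbb I$ is nonsingular and has order at most $2n_z$. Let $q$ be the absolute value of its determinant. By Cramer's rule, the KKT equations at a parameter $p$ define linear maps $z(p)$ and $\lambda(p)$. Both $q$ and the coefficients of $qz(p)$ and $q\lambda(p)$ are integers bounded by $(2n_z2^L)^{2n_z}$.

The remaining conditions are $p_n\ge0$, $q\lambda(p)\ge0$ and $q([S,w]p-Gz(p))\ge0$. Their normals lie in $\mathcal A$ and they hold at $\xi$, so they hold on $\mathcal C(\xi)$. Thus $\mathcal C(\xi)\subseteq\mathcal D$, and $f(p)=z(p)$ there.

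The first case of \eqref{eq:homog} follows by scaling. For the second, put $p=(x,0)$ and $p'=((B+1)x,1)$. Since $\mathcal D$ is a convex cone containing $(0,1)$, it contains $p'$. If $a\in\mathcal A$ and $a^Tp'\ge0$, then the integer $a^Tp$ is at least $-B/(B+1)$ and hence nonnegative. Therefore $p\in\mathcal C(p')$ and $f(p)=f(p'+p)-f(p')$.
\end{pf}

\subsection{Selection of the solved instances}

Let $f$ be any $B$-tame function. We use two polynomial-time routines.
\begin{enumerate}[(R1)]
\item Given a rational $\alpha\in\R^n$ and a rational $\epsilon\in(0,1)$, one can find $v\in\Z^n$ and an integer $1\le q\le2^{n(n+1)/4}\epsilon^{-n}$ with $\Vert v-q\alpha\Vert_\infty\le\epsilon$ \cite[Proposition 1.39]{lll}.
\item Given independent $v_1,\dots,v_k\in\Z^n$, one can find a unimodular matrix $U$ such that the last $n-k$ rows of $U[v_1,\dots,v_k]$ vanish \cite{kannan}.
\end{enumerate}
In (R2), the {\em integer} matrix
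\begin{equation}\label{eq:proj}
\Pi_k=U^{-1}\diag(I_k,0)U
\end{equation}
has rank $k$ and fixes $v_1,\dots,v_k$. It is therefore a projection onto their span $\mathcal V_k$. Let $O_k$ be the orthogonal projection onto $\mathcal V_k^\perp$, and put $\mathcal V_0=\{0\}$, $\Pi_0=0$ and $O_0=I$.

Set $\bar q=2^{n^2}(4B)^n$ and $M=B\bar q+1$. Since (R2) runs in polynomial time, we can fix an integer $E=2^{\poly(n,\log B)}$ such that $\Vert I-\Pi_k\Vert_\infty\le E$ whenever all $\Vert v_i\Vert_\infty\le\bar q$. Let $b$ be the least integer with
\begin{equation}\label{eq:b}
2^b\ge3nE(4B\bar q+1).
\end{equation}
Algorithm~\ref{alg:learn} reads about $b$ leading digits of a residual, solves one integer instance, and projects out the direction that it has learned.

\begin{algorithm}[t]
\caption{Exactly learn $f(\xi)$ from short instances}\label{alg:learn}
\begin{algorithmic}[1]
\Require a real vector $\xi\in\mathcal D$
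\Ensure $\zeta=f(\xi)$
\State Set $r=\xi$, $\zeta=0$, $p_0=0$ and $k=0$.
\While{$r\ne0$}
\State Set $k\leftarrow k+1$ and $\rho=\Vert r\Vert_\infty$.
\State Choose any $d\in\Z^n$ with $\Vert d-2^br/\rho\Vert_\infty\le3$.\label{line:round}
\State Obtain $v_k$ from (R1), with $\epsilon=1/(4B)$ and $\alpha=O_{k-1}d/\Vert O_{k-1}d\Vert_\infty$.\label{line:first}
\State Set $p_k=Mp_{k-1}+v_k$ and compute $f(p_k)$.
\State Compute $\Pi_k$ and solve $[p_1,\dots,p_k]X=\Pi_k$.
\State Set $K_k=[f(p_1),\dots,f(p_k)]X$.\label{line:last}
\State Set $\zeta\leftarrow\zeta+K_kr$, and then $r\leftarrow r-\Pi_kr$.\label{line:update}
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
Let $f$ be $B$-tame, let $\xi\in\mathcal D$, and let $K$ be any matrix that represents $f$ on $\mathcal C(\xi)$. For all choices in Line~\ref{line:round}, Algorithm~\ref{alg:learn} returns $f(\xi)$ after at most $n$ rounds. After round $k$,
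\begin{enumerate}[(a)]
\item $v_1,\dots,v_k$ are independent and $\Vert v_k\Vert_\infty\le\bar q$;
\item $p_k\in\mathcal C(\xi)$ and $\Vert p_k\Vert_\infty\le M^n$;
\item $K_k=K\Pi_k$, $r=(I-\Pi_k)\xi$ and $\zeta=K\Pi_k\xi$.
\end{enumerate}
\end{theorem}
\begin{pf}
We use induction on $k$. At the start of round $k$, let $\eta=O_{k-1}\xi=O_{k-1}r$. Then $r=(I-\Pi_{k-1})\eta$, so $\Vert\eta\Vert_\infty\ge\rho/E$. We also have
\[
\Vert O_{k-1}d-2^b\eta/\rho\Vert_\infty\le3n.
\]
By \eqref{eq:b}, it follows that $\Vert O_{k-1}d\Vert_\infty\ge12nB\bar q$. Thus $\alpha$ is well defined and lies within $1/(4B\bar q)$ of a positive multiple of $\eta$. By (R1), there is $c>0$ with
\begin{equation}\label{eq:approx}
\Vert v_k-c\eta\Vert_\infty\le1/(2B).
\end{equation}

(a) Since $\Vert\alpha\Vert_\infty=1$, the norm $\Vert v_k\Vert_\infty$ equals the integer $q\in[1,\bar q]$ of (R1). If $v_k\in\mathcal V_{k-1}$, then $v_k\perp\eta$ and $\Vert v_k-c\eta\Vert_2\ge1$. This contradicts \eqref{eq:approx}, as $B\ge n$.

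(b) Take $a\in\mathcal A$ with $a^T\xi\ge0$. If $a\perp\mathcal V_k$, then $a^Tp_k=0$. Otherwise, let $i$ be the first index with $a^Tv_i\ne0$. Then $a^TO_{i-1}\xi=a^T\xi$, and \eqref{eq:approx} for round $i$ gives $a^Tv_i\ge-1/2$. Hence $a^Tp_i=a^Tv_i\ge1$. For $i<l\le k$, we obtain in turn
\[
a^Tp_l\ge Ma^Tp_{l-1}-B\bar q\ge1.
\]
Thus $p_k\in\mathcal C(\xi)$. Moreover, $\Vert p_k\Vert_\infty\le\bar q\sum_{i<k}M^i\le M^n$.

(c) The vectors $p_1,\dots,p_k$ form a basis of $\mathcal V_k$, so $X$ exists. By (b), $f(p_i)=Kp_i$ and hence $K_k=K\Pi_k$. The formulas for $r$ and $\zeta$ follow from $\Pi_k\Pi_{k-1}=\Pi_{k-1}$.

Since $\Pi_n=I$, there are at most $n$ rounds. When $r=0$, we have $\Pi_k\xi=\xi$ and $\zeta=K\xi=f(\xi)$.
\end{pf}

\begin{example}
Let $\xi=(1+\varepsilon,2)$, and suppose that the first round gives $v_1=(1,2)$ and $\Pi_1\xi=\xi_1v_1$. The new residual is $(0,-2\varepsilon)$. Its leading digits reveal on which side of the ray through $v_1$ the parameter lies, however small $\varepsilon\ne0$ is.
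\end{example}

\begin{remark}
In \cite{hou}, a solved instance is useful because it is close to the new one. Here it is useful because it lies in the same cell. This is why neither a Lipschitz constant nor a constraint qualification is required as an input.
\end{remark}

\section{Build Algorithm \ref{alg:learn} into a slim mp-QP}\label{sec:build}

In this section, we first define networks and embed them in mp-QPs. We then simulate Algorithm~\ref{alg:learn} by a network that fails at some inputs, and remove the failures by combining several copies.

\subsection{Networks and their mp-QPs}

A {\em network} is an ordered list of gates. Each argument of a gate is an integer linear combination of the input $\xi$ and the values of earlier gates. The outputs are integer linear combinations of the input and the gate values. There are two kinds of gates. A ReLU maps $u$ to $u_+$. A {\em divider} maps $(u,\beta_0,\dots,\beta_{h-1})$ to
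\[
\dvd(u,\beta)=\min\Big\{y\ge0\ \Big|\ y+\sum_{l<h}2^l\min\{y,\beta_l\}\ge u\Big\}.
\]
The left side of the inequality increases in $y$ with slope at least one. Hence the divider is defined for all real arguments, and is $2^h$-Lipschitz in each of them. The {\em size} of a network is the total number of gate arguments.

\begin{lemma}\label{lem:embed}
Given a network $\mathcal N$ of size $g$ with $n$ inputs, one can compute in polynomial time integer matrices $A,C,W$ and an integer vector $\mu\ge\mathbf1$ with the following properties. The matrix $A$ is square of order at most $g+2n$. For every $\xi\in\R^n$, the polyhedron
\[
\mathcal Y(\xi)=\{y\ge0\mid Ay\ge C\xi\}
\]
contains a point $y^*$ such that $Wy^*=\mathcal N(\xi)$ and
\begin{equation}\label{eq:sharp}
\mu^T(y-y^*)\ge\Vert y-y^*\Vert_1\quad\text{for all }y\in\mathcal Y(\xi).
\end{equation}
If $\gamma$ is the largest absolute entry of $I+W^TW$, then $(\mathcal N(\xi),y^*)$ is the unique minimizer of
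\begin{equation}\label{eq:slim}
\begin{aligned}
\min_{z,y}\ &\tfrac12\big(\Vert z\Vert_2^2+\Vert y\Vert_2^2+\gamma(\mu^Ty)^2\big)\\
\text{s.t.}\ &y\in\mathcal Y(\xi),\quad z=Wy.
\end{aligned}
\end{equation}
\end{lemma}
\begin{pf}
See Appendix~\ref{app:embed}. It extends the idea of \cite[Lemma 3]{li} to dividers and to unbounded parameter sets.
\end{pf}

\subsection{Simulation of Algorithm \ref{alg:learn} by a network}

An {\em evaluator} of a $B$-tame function $f$ is a threshold circuit that maps each integer point $p\in\mathcal D$ with $\Vert p\Vert_\infty\le M^n$ to $f(p)$. The input is written in binary, and the output as reduced fractions in binary. Its behavior on other inputs is irrelevant. For an integer $j\ge1$, put $\theta_j=2^{-b-j}$.

\begin{lemma}\label{lem:copy}
Let $f$ be $B$-tame, with an evaluator of $s\ge1$ gates. For each $j\ge1$, there is a network of size $s\poly(n,m,\log B)$ with outputs $\widehat f_j\in\R^m$ and $D_j\in\R$ such that:
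\begin{enumerate}[(a)]
\item $D_j\ge0$ everywhere, and $D_j$ depends on no divider.
\item If $\xi\in\mathcal D$ and $D_j(\xi)=0$, then $\widehat f_j(\xi)=f(\xi)$.
\item If $\xi\in\mathcal D$ and $D_j(\xi)>0$, then there are $a,\bar a\in\Z^n$, with entries bounded by $2^bE$, such that $\bar a^T\xi>0$ and
\begin{equation}\label{eq:bad}
\theta_j<a^T\xi/\bar a^T\xi<2\theta_j.
\end{equation}
\end{enumerate}
The network is constructed in time polynomial in $j,n,m,\log B$ and the length of the evaluator. If $f$ is represented by an integer matrix on each cell, it has no dividers.
\end{lemma}
\begin{pf}
ReLU gates compute maxima, minima and the function
\[
\clip(u;l,l')=l+(u-l)_+-(u-l')_+,
\]
which is the point of $[l,l']$ nearest to $u$ when $l\le l'$. In particular, they compute $\rho=\Vert r\Vert_\infty$. We store a bit $c$ {\em at amplitude} $\rho\ge0$ as the signal $\beta=c\rho$. Four operations on stored bits are exact.
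\begin{enumerate}[(i)]
\item {\em Logic.} The bit of a threshold gate is stored in
\[
\clip\Big(\sum_i\omega_i\beta_i-(\omega_0-1)\rho;\,0,\rho\Big).
\]
\item {\em Product.} If $|u|\le\rho$, then $cu=\clip(u;-\beta,\beta)$. Summing with weights $\pm2^l$ multiplies $u$ by a stored integer.
\item {\em Quotient.} If $0\le u\le\rho$ and $\beta$ stores the binary digits of $q-1\ge0$, then $\dvd(u,\beta)=u/q$. For $|u|\le\rho$, apply this to $u_+$ and $(-u)_+$.
\item {\em Change of amplitude.} If $0\le\rho'\le E\rho$, then $c\rho'=\clip(E\beta;0,\rho')$.
\end{enumerate}

Only the rounding in Line~\ref{line:round} can fail. For each entry $u$ of $r$, set $e_0=u+\rho$ and, for $0\le i<b$,
\begin{equation}\label{eq:digit}
\begin{aligned}
\beta_i&=\clip\big(\theta_j^{-1}(e_i-\rho)-\rho;\,0,\rho\big),\\
e_{i+1}&=2(e_i-\beta_i).
\end{aligned}
\end{equation}
Call this test {\em clean} if $\beta_i\in\{0,\rho\}$. Suppose that $\rho>0$ and that the tests before $i$ are clean, with $\beta_l=c_l\rho$. Then
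\begin{equation}\label{eq:ei}
e_i=2^iu+\Big(2^i-\sum_{l<i}2^{i-l}c_l\Big)\rho
\end{equation}
and $0\le e_i\le(2+2^i\theta_j)\rho$. The bounds follow by induction, since $c_l=0$ implies $e_l\le(1+\theta_j)\rho$, and $c_l=1$ implies $e_l\ge\rho$. If all $b$ tests are clean, then $0\le e_b\le3\rho$. The integer $\sum_{l<b}2^{b-l}c_l-2^b$ is then a valid entry of $d$.

The network consists of $n$ rounds. Each round computes $\rho$ and the digits \eqref{eq:digit}. Lines~\ref{line:first}--\ref{line:last} involve only $d$ and the earlier $v_i$ and $f(p_i)$, all of polynomial length. By (i), they are executed with one copy of the evaluator and $\poly(n,m,\log B)$ further gates. These gates also produce the least common denominator $q_k$ of $K_k$ and the integer matrix $q_kK_k$.

In Line~\ref{line:update}, we compute $\Pi_kr$ by (ii), and $K_kr=(q_kK_k)(r/q_k)$ by (iii) and (ii). If $f$ has an integer matrix on each cell, then $q_k=1$ by Theorem~\ref{thm:learn}(c), and we omit the dividers. The new residual has norm at most $E\rho$, so (iv) passes the stored bits to the next round. Once $r=0$, all later bits and increments are zero.

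Let $\widehat f_j$ be the final $\zeta$. Let $D_j$ be the sum of $\min\{\beta_i,\rho-\beta_i\}$ over all tests \eqref{eq:digit}. We always have $0\le\beta_i\le\rho$, and the dividers affect only $\zeta$. This gives (a). If $D_j(\xi)=0$, all tests are clean and the network follows a valid run of Algorithm~\ref{alg:learn}. This gives (b).

For (c), consider the first test that is not clean. It has $\rho>0$ and $\theta_j<(e_i-\rho)/\rho<2\theta_j$. The run is valid up to this test, so $r=(I-\Pi_{k-1})\xi$. Thus $u$ and $\rho$ are values at $\xi$ of integer linear forms with coefficients bounded by $E$. By \eqref{eq:ei}, $e_i-\rho=2^iu+c\rho$ for an integer $c$ with $|c|\le2^i$. Since $i<b$, the claim follows.
\end{pf}

\subsection{Removal of the rounding failures}

The bound $2^bE$ in Lemma~\ref{lem:copy}(c) does not depend on $j$. We use this fact to show that only polynomially many copies can fail at the same input.

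\begin{lemma}\label{lem:scales}
Fix $\xi\in\R^n$ and an integer $R\ge1$. Over all $a\in\Z^n$ with $\Vert a\Vert_\infty\le R$ and $a^T\xi>0$, the integer $\lfloor\log_2a^T\xi\rfloor$ takes at most $32n^2+4n\log_2(3R)$ values.
\end{lemma}
\begin{pf}
At least half of the values, say $h$ of them, have the same parity. Choose one vector $a$ for each. In increasing order, each of the numbers $a^T\xi$ is more than twice the previous one. The $2^h$ subset sums of the chosen vectors are therefore distinct, and $2^h\le(3hR)^n$ if $h\ge1$. If $h\ge16n^2$, then $n\log_2h\le2n\sqrt h\le h/2$, and so $h\le2n\log_2(3R)$.
\end{pf}

Let $\tau$ be this bound for $R=2^bE$, rounded up, and put $J=2\tau^2+1$. At a fixed $\xi$, the integers $\lfloor\log_2(a^T\xi/\bar a^T\xi)\rfloor$ formed from two such vectors take at most $2\tau^2$ values. In \eqref{eq:bad}, this integer equals $-b-j$. Consequently,
\begin{equation}\label{eq:cover}
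\min_{1\le j\le J}D_j(\xi)=0\quad\text{for every }\xi\in\mathcal D.
\end{equation}

A network cannot branch to a successful copy. It does not have to, because $D_j$ bounds the error of copy $j$. Let $g$ be the size of that copy, and let $\omega$ range over its nonzero coefficients, with repetition. Define
\[
\Gamma=nB\,2^g\prod_\omega(1+|\omega|),\qquad\Theta_j=2\Gamma(n\Gamma)^n.
\]
The integer $\Theta_j$ has polynomial length.

\begin{lemma}\label{lem:patch}
For every $\xi\in\mathcal D$, we have $\Vert\widehat f_j(\xi)-f(\xi)\Vert_\infty\le\Theta_jD_j(\xi)$.
\end{lemma}
\begin{pf}
Consider the gates on which $D_j$ depends, all of which are ReLUs. Replace each by the identity or by zero, according to the sign of its argument at $\xi$. Their arguments become integer linear forms in the input. Summing over the paths of the network shows that the coefficients are bounded by $\Gamma$. The same sum shows that $\widehat f_j$ is $\Gamma$-Lipschitz in $\Vert\cdot\Vert_\infty$, with the factor $2^g$ accounting for the dividers.

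Let $\mathcal K$ be the part of $\mathcal C(\xi)$ where these forms have the corresponding weak signs. It is a pointed cone containing $\xi$, defined by integer inequalities with coefficients bounded by $\Gamma$. On $\mathcal K$, the function $D_j$ is a nonnegative integer linear form. By Cramer's rule, the extreme rays of $\mathcal K$ are spanned by integer vectors $r_i$ with $\Vert r_i\Vert_\infty\le(n\Gamma)^n$.

Write $\xi=\sum_i\alpha_ir_i$ with $\alpha_i\ge0$, and let $\xi'$ be the sum of the terms with $D_j(r_i)=0$. All other terms have $D_j(r_i)\ge1$. Hence
\[
D_j(\xi')=0,\qquad\Vert\xi-\xi'\Vert_\infty\le(n\Gamma)^nD_j(\xi).
\]
Since $\xi'\in\mathcal C(\xi)\subseteq\mathcal D$, Lemma~\ref{lem:copy}(b) gives $\widehat f_j(\xi')=f(\xi')$. Both functions are $\Gamma$-Lipschitz on $\mathcal C(\xi)$, which proves the bound.
\end{pf}

\begin{theorem}\label{thm:network}
Let $f:\mathcal D\to\R^m$ be $B$-tame, with an evaluator of $s\ge1$ gates. Then a network of size $s\poly(n,m,\log B)$ equals $f$ at every real point of $\mathcal D$. It is constructed in time polynomial in $n,m,\log B$ and the length of the evaluator. If $f$ is represented by an integer matrix on each cell, the network has only ReLU gates.
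\end{theorem}
\begin{pf}
By Lemma~\ref{lem:patch}, $\widehat f_j-\Theta_jD_j\mathbf1\le f$ on $\mathcal D$ for all $j$. By \eqref{eq:cover}, equality holds at each point for some $j\le J$. Thus, entrywise on $\mathcal D$,
\begin{equation}\label{eq:max}
f=\max_{1\le j\le J}\big(\widehat f_j-\Theta_jD_j\mathbf1\big).
\end{equation}
Since $J=\poly(n,\log B)$, the right side is the required network.
\end{pf}

\subsection{The size of exact reformulations}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:data} hold.
\begin{enumerate}[(a)]
\item If the homogeneous solution map has an evaluator of $s\ge1$ gates, then \eqref{eq:qp} has an exact reformulation with $s\poly(n_x,n_z,L)$ variables and constraints, whatever the value of $n_c$.
\item Exact reformulations of the members of a succinct family can be constructed in time $\poly(\ell)$ if and only if the family satisfies (P1). In particular, either (P2) or (P3) is sufficient.
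\end{enumerate}
\end{theorem}
\begin{pf}
(a) Apply Lemma~\ref{lem:tame}, Theorem~\ref{thm:network} and Lemma~\ref{lem:embed}. Set $\xi=(x,1)$ in \eqref{eq:slim}, and write each equality as two inequalities. The result has the form \eqref{eq:qp} and a positive definite Hessian.

(b) Under (P1), formula \eqref{eq:homog} evaluates $f$ at integer points of $\mathcal D$ in polynomial time. Since $\log M^n=\poly(\ell)$, an evaluator can be constructed in time $\poly(\ell)$. So can the reformulation in (a). Conversely, construct the reformulation and solve it at the given rational $x$. A convex QP with listed rational data can be solved exactly in polynomial time \cite{kozlov}, so (P1) holds. The last claim is Lemma~\ref{lem:solve}.
\end{pf}

\begin{remark}[Linear cost]
By \eqref{eq:sharp}, the cost in \eqref{eq:slim} can be replaced by $\mu^Ty$ without changing its unique minimizer. Under (P1), the solution of the mp-QP is therefore also part of the solution of a multiparametric linear program of polynomial size.
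\end{remark}

\begin{remark}[Scope]
The reformulation contains a solver for the original problem, so it does not reduce the running time. Its polynomial size has high degree, and its coefficients have polynomial length but exponential magnitude. It is feasible for every $x$, and its minimizer has no stated meaning outside $\mathcal X$.
\end{remark}

\section{Application to linear quadratic MPC}\label{sec:mpc}

In this section, we first treat MPC with implicitly given constraints, and then programs whose constraints are all listed. Finally, we determine the memory of exact neural controllers.

\subsection{MPC with exponentially many constraints}

Consider linear quadratic MPC with horizon $N$, rational and possibly time-varying system matrices, and rational positive definite weights.

\begin{coro}\label{cor:mpc}
Suppose that the state, input and terminal sets are polyhedra that contain the origin. Suppose also that they are defined by rational inequalities of polynomial length with polynomial-time separation. Then an exact reformulation of the MPC problem can be constructed in time polynomial in $N$ and the length of its description.
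\end{coro}
\begin{pf}
Eliminating the states and clearing denominators gives \eqref{eq:qp} with $L$ polynomially bounded. The pair $x=0$, $z=0$ is feasible. To separate, compute the predicted states and call the given routines at each stage. Thus (P3) holds and Theorem~\ref{thm:main} applies.
\end{pf}

\begin{example}[Comparison with removal and lifting]\label{ex:matching}
Take an even number $\nu$ of nodes with a link between each pair. The links share time, and a node uses at most one link at once. The service vector $u_k$ then ranges over the matching polytope $\mathcal M$. Let $x_{k+1}=x_k-u_k$, with identity weights and no state constraints. Edmonds' inequalities for $\mathcal M$ \cite{edmonds} can be separated in polynomial time \cite{padberg}. Corollary~\ref{cor:mpc} gives a reformulation of size $\poly(\nu,N)$.

Already for $N=1$, the usual methods need $2^{\Omega(\nu)}$ constraints. Here $z^*(x)$ is the Euclidean projection of $x/2$ onto $\mathcal M$. A fixed subset of constraints that preserves $z^*$ must therefore define $\mathcal M$. Next, take any exact reformulation in which every feasible point has $z\in\mathcal M$. Its polyhedron in $(x,z,y)$ projects onto $\mathcal M$, since each point of $\mathcal M$ is a minimizer for some $x$. In both cases we obtain an extended formulation of $\mathcal M$, which has $2^{\Omega(\nu)}$ inequalities \cite{rothvoss}. It is thus essential that Definition~\ref{def:reform} concerns only the minimizer.
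\end{example}

\subsection{Programs with listed constraints}

When the constraints greatly outnumber the variables, their number can be reduced without any structure in them.

\begin{theorem}\label{thm:sub}
Fix $n_v=n_x+n_z$. Under Assumption~\ref{ass:data}, every mp-QP with $n_c\ge1$ distinct constraints has an exact reformulation with at most
\[
n_c^{1-1/(n_v+3)}\poly(L)
\]
variables and constraints. The polynomial depends on $n_v$.
\end{theorem}
\begin{pf}
See Appendix~\ref{app:sub}.
\end{pf}

The bound is sublinear, for example, when $L$ is polylogarithmic in $n_c$. The new constraints are dense, and no saving in memory is claimed.

\subsection{The memory of exact neural controllers}

An MPC law is often stored as a ReLU network \cite{karg}. In this subsection, such a network is feedforward, has rational weights and biases, and may have any depth and any skip connections. Its {\em memory} is the total length of its nonzero weights and biases.

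Suppose that $\mathcal X$ has nonempty interior. Let $\Delta$ be the least common denominator of all gains and offsets of $z^*$ on its full-dimensional critical regions.

\begin{theorem}\label{thm:memory}
Let an mp-QP satisfy Assumption~\ref{ass:data}, let $\mathcal X$ have nonempty interior, and let all its data be listed in $\ell$ bits. The least memory $\mathsf m$ of a ReLU network that equals $z^*$ on $\mathcal X$ satisfies
\begin{equation}\label{eq:memory}
\log_2\Delta\le\mathsf m\le(1+\log_2\Delta)\poly(\ell).
\end{equation}
For every $\nu\ge2$, we have $\log_2\Delta\ge2^\nu$ for the program
\begin{equation}\label{eq:hard}
\min_{z\in\R^\nu,\ z\ge0}\ \frac12\sum_{i=1}^\nu2^{-i}z_i^2+\frac12\Big(\sum_{i=1}^\nu z_i\Big)^2-x^Tz.
\end{equation}
\end{theorem}
\begin{pf}
See Appendix~\ref{app:memory}.
\end{pf}

\begin{remark}[Comparison with explicit MPC]
An explicit controller stores one law per critical region. By \eqref{eq:memory}, the memory of an exact network is governed instead by the denominators of these laws. Exponentially many regions cause no difficulty if $\Delta$ has polynomial length. Program \eqref{eq:hard} also shows that dividers cannot be omitted from Theorem~\ref{thm:network} in general. The lower bound does not apply to approximate networks or to irrational weights.
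\end{remark}

\section{Application to linear optimization over polytopes}\label{sec:polytope}

Theorem~\ref{thm:network} also applies to the support function $h_{\mathcal P}(c)=\max_{u\in\mathcal P}c^Tu$ of a polytope. Following \cite{loho}, a {\em virtual extended formulation} of $\mathcal P$ consists of extended formulations of two polytopes with $\mathcal P+\mathcal Q_0=\mathcal Q_1$, where $+$ is the Minkowski sum.

\begin{theorem}\label{thm:polytope}
Consider a family of nonempty polytopes $\mathcal P\subset\R^n$ with descriptions of length $\ell\ge n+L$ that list $n$ and $L$. Suppose that each vertex has the form $u/q$, where $q\ge1$ and the entries of $u$ are integers bounded by $2^L$. Suppose also that $h_{\mathcal P}(c)$ is computable in polynomial time for integer $c$. Then the following can be constructed in time $\poly(\ell)$:
\begin{enumerate}[(a)]
\item a virtual extended formulation of $\mathcal P$;
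\item if all vertices are integral, a ReLU network with integer weights that equals $h_{\mathcal P}$ on all of $\R^n$.
\end{enumerate}
\end{theorem}
\begin{pf}
A vertex $u/q$ is optimal for $c$ exactly when $(q'u-qu')^Tc\ge0$ for all vertices $u'/q'$. Hence $h_{\mathcal P}$ is $B$-tame on $\R^n$ with $B=2n4^L$, and is represented on each cell by a vertex. Theorem~\ref{thm:network} gives a network for it, and proves (b).

For (a), apply Lemma~\ref{lem:embed} to this network. Now $W$ is a row vector whose entries are bounded by $\gamma$. By \eqref{eq:sharp}, both linear programs
\[
\phi_i(c)=\min_{y\in\mathcal Y(c)}(\gamma\mu+iW^T)^Ty,\qquad i\in\{0,1\},
\]
are solved by $y^*$. Thus $\phi_1-\phi_0=h_{\mathcal P}$. By duality, $\phi_i$ is the support function of
\[
\mathcal Q_i=\{C^T\lambda\mid\lambda\ge0,\ A^T\lambda\le\gamma\mu+iW^T\}.
\]
This polyhedron is a polytope because $\phi_i$ is finite everywhere. Support functions add under Minkowski sums, so $\mathcal P+\mathcal Q_0=\mathcal Q_1$.
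\end{pf}

Maximum-weight matching is solvable in polynomial time \cite{edmonds}. Together with \cite{rothvoss}, this gives the following.

\begin{coro}
The maximum weight of a matching in a given graph on $\nu$ nodes, as a function of real edge weights, is computed exactly by a ReLU network of size $\poly(\nu)$. The matching polytope of the complete graph has a virtual extended formulation of size $\poly(\nu)$, whereas each of its extended formulations has size $2^{\Omega(\nu)}$.
\end{coro}

\begin{remark}
Hertrich and Loho \cite{loho} showed that a virtual extended formulation of small encoding length permits efficient optimization. Theorem~\ref{thm:polytope}(a) is the converse. Its proof works from any evaluator. For polytopes with short vertices, a superpolynomial lower bound on virtual formulations would therefore imply a superpolynomial lower bound on circuits for $h_{\mathcal P}$.
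\end{remark}

\section{Conclusion}\label{sec:conclusion}

For succinct families under Assumption~\ref{ass:data}, an mp-QP can be rewritten in polynomial time, for all real parameters at once, exactly when its rational instances can be solved in polynomial time. The proof places the selection, solution and combination of a few short instances inside one program. It also determines the memory of exact rational ReLU controllers up to a polynomial factor, and gives small exact networks and virtual formulations for matching. We have not obtained reformulations that are small and well conditioned enough for embedded use. Nor have we decided whether \eqref{eq:hard} has an exact ReLU network with polynomially many neurons when the weights are unrestricted real numbers.

\appendix

\subsection{Proof of Lemma \ref{lem:solve}}\label{app:solve}

Under (P2), the trimmed QP has polynomial length. It is solved exactly in polynomial time by \cite{kozlov}.

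Under (P3), we use the following result \cite[Theorem 6.4.9]{gls}. Linear optimization over a polyhedron, given by a separation routine and a bound on the length of its defining inequalities, takes polynomially many steps and calls.

By the proof of Lemma~\ref{lem:tame}, the numerators and denominators of $z^*(x)$ are bounded by a known integer $R$ of polynomial length. Add the constraint $\Vert z\Vert_\infty\le R$. Use a rational $LDL^T$ factorization to write $z^THz=\sum_id_i(h_i^Tz)^2$ with $d_i>0$. Replace each square $u^2$ by
\[
\max\{2cu-c^2\mid c\in\delta\Z,\ |c|\le R'\},
\]
where $\delta\in(0,1)$ is rational and $R'=1+R\max_i\Vert h_i\Vert_1$. On the box, this lies between $u^2-\delta^2$ and $u^2$. The maximizing $c$ is found by rounding, so the resulting linear program has polynomial-time separation.

Its minimizer $\tilde z$ is feasible for \eqref{eq:qp}, and its cost exceeds the optimum by at most $\frac12\delta^2\sum_id_i$. Strong convexity gives
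\[
\lambda_{\min}(H)\Vert\tilde z-z^*(x)\Vert_2^2\le\delta^2\sum_id_i.
\]
Since $\det H\ge1$, we have $\lambda_{\min}(H)\ge(n_z2^L)^{-n_z}$. A choice of $\delta$ of polynomial length thus makes the error smaller than $1/(2R^2)$. Continued fractions then recover each entry of $z^*(x)$.

\subsection{Proof of Lemma \ref{lem:embed}}\label{app:embed}

Add the $2n$ gates $(\pm\xi_i)_+$, so that the outputs are combinations of gate values only. Give each gate a block of nonnegative variables, the first of which stands for its value.

A ReLU with argument $u$ has one variable $y_0\ge0$ and the constraint $y_0\ge u$. A divider has variables $y_0,\sigma_0,\dots,\sigma_{h-1}\ge0$ and the constraints
\[
\sigma_l\ge y_0-\beta_l,\qquad2^hy_0-\sum_{l<h}2^l\sigma_l\ge u.
\]
Since
\[
2^hy_0-\sum_{l<h}2^l(y_0-\beta_l)_+=y_0+\sum_{l<h}2^l\min\{y_0,\beta_l\},
\]
this system has an entrywise least solution, namely $y_0=\dvd(u,\beta)$ and $\sigma_l=(y_0-\beta_l)_+$. The least solution for a ReLU is $u_+$. Substituting the linear expressions for the arguments defines $\mathcal Y(\xi)$.

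Let $y^1,\dots,y^T$ be the blocks. Define $y^*$ by taking the least solution of each block in order, and let $W$ collect the output coefficients. Then $Wy^*=\mathcal N(\xi)$.

For $y\in\mathcal Y(\xi)$, let $\phi^i$ be the least solution of block $i$ given $y^1,\dots,y^{i-1}$, and put $\delta_i=\Vert y^i-y^{*i}\Vert_1$. The Lipschitz bounds of the gates give an integer $\Lambda$ of polynomial length, independent of $\xi$ and $y$, with $\Vert\phi^i-y^{*i}\Vert_1\le\Lambda\sum_{l<i}\delta_l$. As $y^i\ge\phi^i$,
\begin{align*}
\mathbf1^T(y^i-y^{*i})&=\Vert y^i-\phi^i\Vert_1+\mathbf1^T(\phi^i-y^{*i})\\
&\ge\delta_i-2\Lambda\sum_{l<i}\delta_l.
\end{align*}
Give all entries of block $i$ the weight $\mu_i=(1+2\Lambda)^{T-i}$. Then $\mu_l-2\Lambda\sum_{i>l}\mu_i=1$, and the weighted sum of these inequalities is \eqref{eq:sharp}.

Finally, substitute $z=Wy$ in \eqref{eq:slim}. The derivative of the cost at $y^*$ in a feasible direction $y-y^*$ is
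\[
y^{*T}(I+W^TW)(y-y^*)+\gamma(\mu^Ty^*)\,\mu^T(y-y^*).
\]
The first term is at least $-\gamma\Vert y^*\Vert_1\Vert y-y^*\Vert_1$. By \eqref{eq:sharp} and $\mu^Ty^*\ge\Vert y^*\Vert_1$, the second is at least $\gamma\Vert y^*\Vert_1\Vert y-y^*\Vert_1$. The derivative is nonnegative, so $y^*$ is the unique minimizer of this strictly convex program.

\subsection{Proof of Theorem \ref{thm:sub}}\label{app:sub}

By Lemma~\ref{lem:solve} and \eqref{eq:homog}, an evaluator can be built from $\poly(L)$ gates and $\poly(L)$ copies of a separation circuit for points of length $\poly(L)$. In view of Theorem~\ref{thm:main}(a), it suffices to construct such a circuit with $n_c^{1-1/(n_v+3)}\poly(L)$ threshold gates. We use the sign approximation of \cite{beigel}.

Write the query point as $(\hat x,\hat z)/t$, with integer entries and $t\ge1$. Constraint $j$ holds exactly when the odd integer
\[
\sigma_j=2(tw_j+S_j\hat x-G_j\hat z)+1
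\]
is positive. Choose $k=\poly(L)$ so that all these integers, and the entries of $(\hat x,\hat z,t)$, are bounded by $2^k$. Divide the constraints into $\lceil n_c/g\rceil$ groups of size at most $g\le n_c$. Let $h$ be the least integer with $9^h>g$. Distinctness of the constraints gives $\log n_c=O(L)$, so $h=O(L)$. Define
\[
\psi(\sigma)=\prod_{i=0}^k(\sigma+2^i)^{2h}\ge0.
\]
For $1\le\sigma\le2^k$, each ratio $|2^i-\sigma|/(2^i+\sigma)$ is at most one, and one of them is at most $1/3$. Thus $\psi(-\sigma)\le9^{-h}\psi(\sigma)$. For a group $\mathbb J$, set
\[
\pi_{\mathbb J}=\prod_{j\in\mathbb J}\psi(\sigma_j)-\sum_{j\in\mathbb J}\psi(-\sigma_j)\prod_{i\in\mathbb J,\,i\ne j}\psi(\sigma_i).
\]
If all $\sigma_j$ in the group are positive, then $\pi_{\mathbb J}>0$ because $g9^{-h}<1$. If some $\sigma_j$ is negative, then $\psi(-\sigma_j)\ge\psi(\sigma_j)$ and $\pi_{\mathbb J}\le0$.

Each $\pi_{\mathbb J}$ is an integer polynomial of degree at most $e=2h(k+1)g$ in the same $n_v+1$ variables. Compute the binary digits of all monomials of degree at most $e$ once. There are at most $(e+1)^{n_v+1}$ of them, and each is obtained from an earlier one with $O(ek^2)$ gates. This takes $g^{n_v+2}\poly(L)$ gates.

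One threshold gate per group now tests $\pi_{\mathbb J}\ge1$. Another $O(n_c/g)$ gates mark the first group that fails. Each digit of the constraints in that group is an OR of these marks. Reading and checking these constraints takes $g\poly(L)$ gates. The total is $g^{n_v+2}\poly(L)+O(n_c/g)$, and $g=\lceil n_c^{1/(n_v+3)}\rceil$ gives the claim.

\subsection{Proof of Theorem \ref{thm:memory}}\label{app:memory}

{\em Lower bound.} Each full-dimensional critical region contains an open set on which the activation pattern of an exact network is constant. There, every gain and offset is a sum over paths of products of weights and biases, and no weight occurs twice on a path. The product of all their denominators is therefore a multiple of $\Delta$. Hence $\mathsf m\ge\log_2\Delta$.

{\em Upper bound.} Let $f$ be the homogeneous solution map. By \cite{kozlov} and \eqref{eq:homog}, it has an evaluator of length $\poly(\ell)$. Its domain $\mathcal D$ is a full-dimensional convex cone. Thus each $\xi\in\mathcal D$ is a limit of points of $\mathcal D$ at which no nonzero form in $\mathcal A$ vanishes. Along a subsequence, these points have the same full-dimensional cell. That cell contains $\xi$, and hence contains $\mathcal C(\xi)$. Its matrix $K$ is an affine law of $z^*$ on an open set, so $\Delta K$ is integral. By Theorem~\ref{thm:learn}(c), the denominator $q_k\le B$ of $K_k$ divides $\Delta$.

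We modify Lemma~\ref{lem:copy} to accumulate
\[
\Delta K_kr=(\Delta/q_k)(q_kK_k)r
\]
in place of $K_kr$. First compute $(q_kK_k)r$ by the product rule. Its entries are bounded by $nB(E+1)\rho$. Long division of the constant $\Delta$ by $q_k$ takes $(1+\log_2\Delta)\poly(\ell)$ Boolean gates with at most two inputs. Scale the resulting digits to amplitude $nB(E+1)\rho$ and apply the product rule again. Add the products by Horner's scheme, storing each partial sum $u$ as $u_+-(-u)_+$.

Each copy now has no dividers and has memory $(1+\log_2\Delta)\poly(\ell)$. Lemma~\ref{lem:patch} holds for $\Delta f$ with $\Gamma$ replaced by $\Delta\Gamma$, so the length of $\Theta_j$ obeys the same bound. Store the outputs of each copy in gates before applying \eqref{eq:max}, so that $\Theta_j$ occurs only $\poly(\ell)$ times. Dividing the outputs by $\Delta$ and fixing $t=1$ proves the upper bound.

{\em The program \eqref{eq:hard}.} After its cost is multiplied by $2^\nu$, it satisfies Assumption~\ref{ass:data}. Let $H$ be the unscaled Hessian and take a nonempty $\mathbb I\subseteq\{1,\dots,\nu\}$. Consider $x=Hz-\lambda$, where $z$ is positive on $\mathbb I$ and zero elsewhere, and $\lambda$ is zero on $\mathbb I$ and positive elsewhere. These parameters form an open cone, on which $z^*_{\mathbb I}(x)=H_{\mathbb I\mathbb I}^{-1}x_{\mathbb I}$. With $d=(2^i)_{i\in\mathbb I}$ and $q=1+\sum_{i\in\mathbb I}2^i$, we have
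\[
H_{\mathbb I\mathbb I}^{-1}=\diag(d)-dd^T/q.
\]
Since $q$ is odd, the diagonal entries have denominator exactly $q$. Every odd number from $3$ to $2^{\nu+1}-1$ arises in this way. Thus $\Delta$ is a multiple of $\operatorname{lcm}(1,\dots,2^{\nu+1})/2^{\nu+1}$. By \cite{nair}, $\operatorname{lcm}(1,\dots,k)\ge2^k$ for $k\ge7$. It follows that $\log_2\Delta\ge2^{\nu+1}-\nu-1\ge2^\nu$.

\end{document}
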